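# The Price of Graceful Degradation in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the $K$-armed Dueling Bandits Problem usually require a bandit that no other beats. We drop this requirement, together with all transitivity conditions. The best bandit is the one whose worst margin of defeat $\eta$ is smallest. The learner does not know $\eta$, and must with probability $1-\delta$ return a bandit that loses to the best one by at most $\varphi(\eta)$. We determine the sample complexity up to logarithmic factors for $K\ge4$, $\delta\le1/20$ and every nondecreasing $\varphi\le0.49$ that exceeds $\eta$ by a positive margin. For fixed $\varphi$ there is a sharp threshold. If the guarantee is required only for $\eta$ up to some value below $\varphi(0)$, then $\tilde O(K)$ comparisons suffice. If it is required up to $\varphi(0)$ or beyond, the complexity is $\tilde\Theta(K\min\{K,1/\delta\})$. We also determine, up to logarithmic factors, the minimax number of unacceptable plays in the online setting, which has the same threshold.

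## 1. Introduction

Preferences collected from many users are seldom consistent. For this reason Yue & Joachims (2011) argued that the guarantees of a dueling bandit algorithm should worsen only gradually as its assumptions fail. Their Beat-the-Mean algorithm does this for violations of strong transitivity, at a cost nearly linear in the number of bandits $K$ and logarithmic in $1/\delta$. It still assumes a total order. Much later work assumes only a Condorcet winner, a bandit that beats all others, but this too can fail in ranker evaluation (Dudík et al., 2015).

We ask whether graceful degradation is possible when this last assumption is removed. Here is an example of the answer. Suppose that when some bandit is unbeaten, we want the output to lose at most 51% of its duels against that bandit.

- If the best bandit loses at most 50.9% of its duels against any opponent, the same guarantee can be kept with $\tilde O(K)$ comparisons.
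- If it may lose 51%, then even adding the promise that the output loses at most **99%** of its duels against it costs $\Omega(K\min\{K,1/\delta\})$ comparisons, for $\delta\le1/20$.

So confidence can have a polynomial price, and repeating a constant-confidence algorithm does not avoid it.

The example is a case of one formula. For a tolerance $\varphi$ as in the abstract, we define an effective gap $\Gamma$ and prove that the sample complexity is $\tilde\Theta(K/\Gamma^2)$. The same quantity settles the online problem. We then locate the source of the difficulty. For $\varphi<1/4$ it persists when there are only ten types of user, each perfectly transitive. For fixed $\varphi$ strictly past the threshold, a clearly separated best bandit lowers the cost to $\tilde\Theta(K\min\{\sqrt K,1/\delta\})$. A triangle inequality removes the polynomial dependence on $1/\delta$ altogether.

## 2. Related Work

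The problem is due to Yue et al. (2009), and our PAC criterion extends that of Yue & Joachims (2011). Falahatgar et al. (2017) obtained the optimal PAC rate under strong transitivity and the triangle inequality. With only a Condorcet winner, regret was studied by Zoghi et al. (2014) and Saha & Gaillard (2022), and exact identification by Maiti et al. (2024) and Saad et al. (2026). All of these have $\eta=0$. Our contribution concerns unknown $\eta$.

Without a Condorcet winner, one can target the Copeland winner (Zoghi et al., 2015) or a lottery called the von Neumann winner (Dudík et al., 2015). The lottery controls the average margin against each opponent, but a bandit drawn from it can lose heavily. We control that event.

Falahatgar et al. (2018) used sparse hidden defeats to prove a quadratic lower bound for finding a bandit that *no* other beats by much. Saad et al. (2026) also quantify the cost of locating defeats. Our criterion is weaker, and has nearly linear cost whenever $\eta$ is known. Our lower bound therefore has to make two values of $\eta$ hard to distinguish. It uses a truncated change of measure in the style of Mannor & Tsitsiklis (2004).

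The closest algorithmic work is on hypothesis selection. Aliakbarpour et al. (2024) and Aamand et al. (2026) compete with a best hypothesis of unknown quality, in nearly linear time but with polynomial dependence on $1/\delta$. Our subroutine Thin borrows their idea of discarding candidates until no opponent defeats more than a small fraction of the rest. In that problem the polynomial dependence was later removed (Zou, 2026). We show that with duels it cannot be.

## 3. The Learning Problem

There are $K\ge4$ bandits, forming a set $\mathcal B$. In a comparison, $b$ beats $b'$ with probability $1/2+\epsilon(b,b')$, independently of the past. The margins satisfy $\epsilon(b,b')=-\epsilon(b',b)\in(-1/2,1/2)$. Define the **worst loss** of a bandit, and its minimum, by

$$\eta(b)=\max_{b'\in\mathcal B}\epsilon(b',b)\ge0,\qquad \eta=\min_{b\in\mathcal B}\eta(b).$$

A **best bandit** $b_1$ is one that attains the minimum. If several do, guarantees must hold for each choice of $b_1$ fixed in advance.

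A **profile** is a nondecreasing function $\varphi:[0,\bar\eta]\to(0,0.49]$, where $\bar\eta\ge0$, whose **slack**

$$g=\inf_{0\le x\le\bar\eta}\big(\varphi(x)-x\big)$$

is positive. The learner knows $\varphi$ but not $\eta$. Guarantees are required on all instances with $\eta\le\bar\eta$. A bandit $b$ is **acceptable** if $\epsilon(b_1,b)\le\varphi(\eta)$.

**PAC Setting.** A $(\varphi,\delta)$-PAC algorithm returns an acceptable bandit $\hat b$ with probability at least $1-\delta$. The sample complexity $N^*$ is the smallest fixed budget of comparisons with which this is possible.

**Online Setting.** The learner makes $T$ comparisons, with $T$ known, and may compare a bandit with itself. Margins against $b_1$ can now be negative, so summing them would let good plays cancel bad ones. Following the idea of lenient regret (Merlis & Mannor, 2021), we count the number $V_T$ of comparisons that involve an unacceptable bandit. Let $V_T^*$ be the minimax value of $\mathbf E[V_T]$.

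The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $K$, $1/g$, and $1/\delta$ or $T$.

### 3.1. Modeling Assumptions

We assume no ordering, transitivity or triangle inequality. The number $\eta$ is the smallest entrywise change of the margins that leaves some bandit unbeaten. It therefore measures how badly the Condorcet assumption fails. Tolerances below $\eta$ are unattainable in general: in a three-cycle with margin $\eta$, every output loses by $\eta$ to some best bandit.

The case $\bar\eta=0$, $\varphi(0)=\varepsilon$ is the PAC criterion of Yue & Joachims (2011), and it covers their instances for every value of their transitivity parameter. The constant profile $\varphi\equiv\bar\eta+\varepsilon$ describes a learner who is told a bound on $\eta$ and competes only with that bound. The linear profile $\varphi(x)=\alpha x+\varepsilon$ is the usual form of an agnostic guarantee.

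## 4. Algorithm and Analysis

For real $m\in[1,K]$, define the **effective gap**

$$\Gamma_m=\inf_{0\le x\le y\le\bar\eta}\max\left\{\varphi(x)-y,\ \frac{\varphi(y)-x}{\sqrt m}\right\}.\tag{1}$$

Think of $x$ and $y$ as two possible values of $\eta$. The first term is the room for an answer that suits both. The second is the strength of a defeat that tells them apart, when that defeat is hidden among $m$ opponents.

Our algorithm, Level-Search, takes inputs $(\varphi,m,\delta)$. Write $\Gamma=\Gamma_m$, and set a fine margin $u=\Gamma/2$ and a coarse margin $v=\sqrt m\,\Gamma/4$. Define **levels** by $x_0=0$ and

$$x_{k+1}=\begin{cases}x_k+v&\text{if }\varphi(x_k)\ge x_k+2v,\\ \varphi(x_k)-u&\text{otherwise,}\end{cases}\tag{2}$$

stopping at the first index $Q\ge1$ with $x_Q\ge\bar\eta$. The remaining parameters are

$$h=\lceil\log_2K\rceil+2,\quad J=\lceil\log_2Q\rceil+1,\quad \Lambda=\log\frac{4JK^3}{\delta},\quad p=\frac1{4hJm}.$$

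**Notation and terminology.** A **test** of $(b,b')$ at level $x$ with margin $w$ compares the pair $\lceil2\Lambda/w^2\rceil$ times. It succeeds if $b$ wins more than a fraction $1/2+x+w/2$ of them. If $b=b'$ or $w\ge1/2$, it fails without making comparisons. We write $b\to b'$ for success with margin $u$, and $b\Rightarrow b'$ for success with margin $v$. In either case $b'$ is **defeated**. Within one call to Screen, all tests use the level of that call, and each test is performed at most once and then remembered. Different calls use fresh comparisons.

```
Algorithm 1  THIN(W)
1: repeat
2:   s ← |W|
3:   for each b in B do
4:     while W ≠ ∅ and b has not failed ⌈Λ/p⌉ times in a row in this turn do
5:       draw b' uniformly from W; if b ⇒ b', remove b' from W
6: until W = ∅ or |W| > s/2
7: return W
```

```
Algorithm 2  SCREEN(x)
1: W ← B;  c ← ⊥
2: for ℓ = 1, ..., h do
3:   W ← THIN(W)
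4:   if W = ∅, return c
5:   draw a candidate c uniformly from W
6:   U ← {b in B : b → c}                        // challengers of c
7:   for each b in U, test b' → b for ⌈2KΛ/|U|⌉ uniform draws b' from B
8:   W ← the members of U not defeated in Line 7
9: return c
```

```
Algorithm 3  LEVEL-SEARCH(φ, m, δ)
1: lo ← 0;  hi ← Q;  b̂ ← SCREEN(x_Q)
2: if b̂ = ⊥, return any bandit
3: while hi − lo > 1 do
4:   k ← ⌊(lo + hi)/2⌋;  c ← SCREEN(x_k)
5:   if c = ⊥ then lo ← k  else (hi, b̂) ← (k, c)
6: return b̂
```

In Thin, every bandit plays a uniformly random member of the working set, which is the mean bandit of Yue & Joachims (2011). Afterwards no bandit, active or not, beats more than a small fraction of that set by a large margin. A random candidate is thus protected against $b_1$ even when $\eta>x$.

Screen adds the finer protection that is needed when $\eta\le x$. It tries to defeat every challenger of the candidate, which shows that none of them is $b_1$. When there are many challengers, each receives little effort. A challenger that survives has, with high probability, at most half as many challengers of its own. Moving to a survivor therefore ends within logarithmically many rounds.

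All proofs are in the appendix. They rest on two observations.

**Observation 1.** *For $1\le m\le m'\le K$, we have $g/\sqrt m\le\Gamma_m\le g$ and $\sqrt{m/m'}\,\Gamma_m\le\Gamma_{m'}\le\Gamma_m$.*

**Observation 2.** *The number of levels satisfies $Q\le1+2/\Gamma$. For $0\le k<Q$ and $y\in[x_k,\bar\eta]$, at least one of the following holds:*

*(a) $x_{k+1}+v\le\varphi(y)$;*

*(b) $y\le x_{k+1}$ and $x_{k+1}+u\le\varphi(y)$.*

### 4.1. PAC Setting

**Theorem 1.** *Let $\varphi$ be a profile, $\delta\in(0,1)$ and $m=\min\{K,1/\delta\}$. Level-Search makes at most*

$$O\left(\frac K{\Gamma_m^2}\,\log^3K\,\log^2\frac1{\Gamma_m}\,\log^2\frac K{\delta\Gamma_m}\right)\tag{3}$$

*comparisons. For every instance and every fixed bandit $b$ with $\eta(b)\le\bar\eta$,*

$$P\big(\epsilon(b,\hat b)>\varphi(\eta(b))\big)\le\delta.$$

*In particular, Level-Search is $(\varphi,\delta)$-PAC.*

The guarantee is not tied to our definition of the best bandit. It applies equally to a Copeland or Borda winner whose worst loss is at most $\bar\eta$.

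**Theorem 2.** *Let $\varphi$ be a profile, $\delta\le1/20$ and $m=\min\{K,1/\delta\}$. Then $N^*\ge10^{-8}K/\Gamma_m^2$. Hence*

$$N^*=\tilde\Theta\big(K/\Gamma_m^2\big).$$

**Corollary 1.** *Fix a profile and let $\delta\le1/20$. With constants depending on $\varphi$,*

$$N^*=\begin{cases}\tilde\Theta(K)&\text{if }\bar\eta<\varphi(0),\\ \tilde\Theta\big(K\min\{K,1/\delta\}\big)&\text{if }\bar\eta\ge\varphi(0).\end{cases}$$

*In the second case, the lower bound holds with an absolute constant and no logarithmic loss.*

Constant profiles fall in the first case. The extra factor in the second case is therefore the cost of adapting to $\eta$.

**Corollary 2.** *Let $\varphi(x)=\alpha x+\varepsilon$ with $\alpha\ge1$, $0<\varepsilon\le\bar\eta$ and $\alpha\bar\eta+\varepsilon\le0.49$. For $\delta\le1/20$,*

$$N^*=\tilde\Theta\left(\frac K{\varepsilon^2}\left(1+\frac{\min\{K,1/\delta\}}{\alpha^2}\right)\right).$$

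Up to logarithms, the rate $K/\varepsilon^2$ is thus available only when the approximation factor $\alpha$ reaches $\min\{K,1/\delta\}^{1/2}$.

### 4.2. Online Setting

Like Yue & Joachims (2011), we explore first and then compare $\hat b$ with itself. Their choice of a failure probability of order $1/T$ can now be too expensive, so we balance $\delta T$ against the cost of exploration. This is optimal among all algorithms, up to logarithms.

**Theorem 3.** *For every profile and every $T\ge1$,*

$$V_T^*=\tilde\Theta\left(\max_{1\le m\le K}\min\left\{\frac Tm,\ \frac K{\Gamma_m^2}\right\}\right).$$

*The lower bound has no logarithmic loss.*

**Corollary 3.** *Fix a profile. With constants depending on $\varphi$, we have $V_T^*=\tilde\Theta(\min\{T,K\})$ if $\bar\eta<\varphi(0)$, and $V_T^*=\tilde\Theta(\min\{T,\sqrt{KT},K^2\})$ otherwise.*

## 5. Examining the Hard Instances

The lower bounds use four groups arranged in a cycle, shown in Table 1. Each bandit in $B_s$ has a hidden **rival** in $A_s$, which beats it by $y'>\varphi(y)$.

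*Table 1.* The margins $\epsilon(\text{row},\text{column})$ in the base instance. Values in parentheses apply between a bandit and its rival.

| | $A_1$ | $B_1$ | $A_2$ | $B_2$ |
|---|---|---|---|---|
| $A_1$ | $0$ | $x\ (y')$ | $0$ | $-y$ |
| $B_1$ | $-x\ (-y')$ | $0$ | $y$ | $0$ |
| $A_2$ | $0$ | $-y$ | $0$ | $x\ (y')$ |
| $B_2$ | $y$ | $0$ | $-x\ (-y')$ | $0$ |

Returning a $B$-bandit is risky because its rival may be $b_1$. Returning an $A$-bandit is risky because some $B$-bandit may have no rival, in which case the stricter tolerance $\varphi(x)$ applies. The learner can settle this only by inspecting a constant fraction of the $B$-bandits.

We consider three ways of restricting the instances. First, it does not help to assume that individual users are rational.

**Theorem 4.** *If $\varphi(\bar\eta)<1/4$, the lower bounds of Theorems 2 and 3 hold even when each comparison is decided by an independent draw from a distribution on at most ten strict rankings.*

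Second, the base instance has several best bandits, but ties are not the cause of the factor $1/\delta$. Call an instance **$\sigma$-clear** if $\eta\le\bar\eta$ and every bandit other than $b_1$ has worst loss at least $\bar\eta+\sigma$.

**Theorem 5.** *Fix a profile with $\bar\eta>\varphi(0)$, and fix $\sigma>0$ with $\bar\eta+\sigma\le0.495$. For $\delta\le1/20$, the sample complexity on $\sigma$-clear instances is $\tilde\Theta(K\min\{\sqrt K,1/\delta\})$, with constants depending on $\varphi$ and $\sigma$.*

Third, write $z^+=\max\{z,0\}$ and consider the condition

$$\epsilon(b_1,b')\le\epsilon(b_1,b)^++\epsilon(b,b')^+\quad\text{for all }b,b'.\tag{4}$$

Under a total order, (4) follows from strong stochastic transitivity and the stochastic triangle inequality. It also makes sense when preferences have cycles.

**Theorem 6.** *On instances satisfying (4), $\tilde O(K/g^2)$ comparisons suffice for a $(\varphi,\delta)$-PAC guarantee, for every profile and every $\delta\in(0,1)$.*

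## 6. Conclusion

We have determined, up to logarithmic factors, the cost of every profile in both the PAC and online settings. For a fixed profile, tolerating violations of the Condorcet assumption is cheap while they stay below the accuracy demanded in their absence. From that point on, the cost grows linearly in $1/\delta$ until it is quadratic in $K$. We have not optimized the logarithms in (3), which exceed those known under strong transitivity. Their exact form remains open.

## A. Extended Analysis

*Proof of Observation 1.* For $x\le y$ we have $\varphi(y)-x\ge g$, so $\Gamma_m\ge g/\sqrt m$. Taking $x=y$ in (1) gives $\Gamma_m\le g$. Replacing $m$ by $m'$ multiplies the second term of (1), which is positive, by $\sqrt{m/m'}$. It leaves the first term unchanged. So the maximum is multiplied by a factor in $[\sqrt{m/m'},1]$. □

*Proof of Observation 2.* We have $v\ge\Gamma/4$ and $\varphi(x_k)-u-x_k\ge g-u\ge\Gamma/2$. Each step of (2) therefore advances by at least $\Gamma/4$. Since $x_{Q-1}\le\bar\eta<1/2$, the bound on $Q$ follows.

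In the first case of (2), $x_{k+1}+v\le\varphi(x_k)\le\varphi(y)$, which is (a). In the second case, $x_{k+1}+u=\varphi(x_k)\le\varphi(y)$, so (b) holds if $y\le x_{k+1}$. If instead $y>x_{k+1}$, then $\varphi(x_k)-y<u<\Gamma$. Applying (1) to the pair $(x_k,y)$ forces $\varphi(y)\ge x_k+\sqrt m\,\Gamma=x_k+4v$. As $x_{k+1}<x_k+2v$, (a) holds. □

### A.1. PAC Setting: Upper Bound

Lemmas 1–4 hold for all $m\in[1,K]$ and $\delta\in(0,1)$. For the analysis, draw the outcomes of all $2K^2$ possible tests at the start of each call to Screen. The relations $\to$ and $\Rightarrow$ are then fixed during the call, and the algorithm's uniform draws use independent randomness.

A **pass** is one execution of Lines 2–5 of Thin. A **run** is a maximal sequence of draws, within one turn of a bandit $b$, made from the same set $W$.

**Lemma 1.** *Level-Search calls Screen at most $J$ times, and each call to Thin has at most $hK$ runs. The number of comparisons is at most (3).*

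*Proof.* The first claim is the usual bound for bisection. Every pass except the last halves $W$ and leaves it nonempty, so there are at most $h-1$ passes. A run ends either with a removal, which happens at most $K$ times, or with the end of a turn, which happens at most $K$ times per pass. This gives at most $hK$ runs.

A call to Screen thus makes at most $h^2K\lceil\Lambda/p\rceil=O(h^3JKm\Lambda)$ coarse tests. Each costs $O(\Lambda/(m\Gamma^2))$ comparisons, since it is free when $v\ge1/2$. The call also makes $O(hK\Lambda)$ fine tests, each costing $O(\Lambda/\Gamma^2)$. The total over $J$ calls is $O(h^3J^2\Lambda^2K/\Gamma^2)$. Observation 2 gives $J=O(\log(1/\Gamma))$, and (3) follows. □

We call each of the following a **mistake**.

(a) One of the pre-drawn tests succeeds although $\epsilon(b,b')\le x$, or fails although $\epsilon(b,b')>x+w$.

(b) A run of $b$ ends without a removal, although $b\Rightarrow b'$ for more than $p|W|$ members $b'$ of $W$.

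(c) A challenger $b$ survives Line 7 of Screen, although $b'\to b$ for more than $|U|/2$ bandits $b'$.

Let $G$ be the event that no mistake occurs.

**Lemma 2.** $P(G)\ge1-\delta/2$.

*Proof.* Each opportunity for a mistake produces one with conditional probability at most $e^{-\Lambda}$. For (a) this is Hoeffding's inequality. For (b) the probability is at most $(1-p)^{\Lambda/p}$, and for (c) it is at most $(1-|U|/(2K))^{2K\Lambda/|U|}$. Since $h\le K$ for $K\ge4$, a call to Screen has at most $2K^2+h^2K+hK\le2K^3$ opportunities. The union bound gives $2JK^3e^{-\Lambda}=\delta/2$. □

**Lemma 3.** *On $G$, every call Screen$(x)$ has the following properties.*

*(i) If it returns $\bot$, then $\eta>x$.*

*(ii) If it returns a bandit $c$, then $\epsilon(b,c)\le x+u$ for every $b$ with $\eta(b)\le x$.*

*Proof.* On $G$, every defeated bandit has worst loss greater than $x$. Screen returns $\bot$ only if its first call to Thin removes all of $\mathcal B$. This proves (i).

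Let $U_\ell$ be the set of challengers in round $\ell$. The next candidate is a member of $U_\ell$ that survived Line 7. As there is no mistake of type (c), $|U_{\ell+1}|\le|U_\ell|/2$. Since $|U_1|<2^{h-2}$, the set $U_{h-1}$ is empty if it is ever formed. So Screen returns in Line 4.

At that point every challenger of $c$ has been defeated, either in Line 7 or in Thin. A bandit $b$ with $\eta(b)\le x$ is therefore not a challenger. Its fine test against $c$ failed, so $\epsilon(b,c)\le x+u$. □

Let $Z=\{b:b\Rightarrow\hat b\}$, using the relation from the call that produced $\hat b$. Put $Z=\emptyset$ if Level-Search returns in Line 2.

**Lemma 4.** *Fix a bandit $b$.*

*(i) $P(G\text{ and }b\in Z)\le1/(2m)$, and this probability is zero if $m=K$.*

*(ii) On $G$, if $\eta(b)\le\bar\eta$ and $b\notin Z$, then $\epsilon(b,\hat b)\le\varphi(\eta(b))$.*

*Proof.* (i) Suppose Thin returns a nonempty set $W$ and no mistake of type (b) has occurred so far. Let $s$ be the size of the working set at the start of the last pass. When the turn of $b$ ended in that pass, $b\Rightarrow b'$ held for at most $ps$ of the remaining members. The set only shrinks afterwards, and $s<2|W|$. So $b\Rightarrow b'$ holds for fewer than $2p|W|$ members of $W$.

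The next candidate $c$ thus satisfies $b\Rightarrow c$ with conditional probability at most $2p$. There are at most $hJ$ candidates, and $\hat b$ is one of them whenever $Z\ne\emptyset$. The union bound gives $2phJ=1/(2m)$. If $m=K$, then $2p|W|<1$, so there is no such member at all.

(ii) Put $y=\eta(b)$. Since $\eta\le y\le x_Q$, Lemma 3(i) shows that the first call does not return $\bot$. The search ends with $\mathit{lo}=k$ and $\mathit{hi}=k+1$ for some $k$, and $\hat b$ comes from Screen$(x_{k+1})$. Either $k=0$ or Screen$(x_k)$ returned $\bot$, so $y\ge x_k$. This does not require the outcomes of Screen to be monotone in the level.

Now apply Observation 2. In case (a), $b\notin Z$ gives $\epsilon(b,\hat b)\le x_{k+1}+v\le\varphi(y)$. In case (b), Lemma 3(ii) gives $\epsilon(b,\hat b)\le x_{k+1}+u\le\varphi(y)$. □

*Proof of Theorem 1.* Lemma 1 bounds the comparisons. By Lemma 4(ii), failure requires that $G$ fails, or that $G$ holds and $b\in Z$. The first event has probability at most $\delta/2$ by Lemma 2. So does the second by Lemma 4(i), because $m=1/\delta$ or $m=K$. □

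### A.2. PAC Setting: Lower Bound

Fix $m\in[4,K]$ and write $\Gamma=\Gamma_m$. Choose $x\le y$ for which the maximum in (1) is less than $2\Gamma$. For a small $\xi>0$, put

$$x'=\max\{y,\varphi(x)+\xi\},\qquad y'=\varphi(y)+\xi.$$

Take $\xi$ small enough that

$$0\le x'-y\le2\Gamma,\qquad 0\le y'-x\le2\sqrt m\,\Gamma,\qquad x'\le y'\le0.495.\tag{5}$$

Let $A_1$ and $A_2$ each have $r=\lfloor m/4\rfloor\ge m/8$ bandits, and put $A=A_1\cup A_2$. Split the other bandits as evenly as possible into $B_1$ and $B_2$. Then $|B_s|\ge\lfloor K/4\rfloor\ge K/8$. Each $b\in B_s$ independently receives a uniformly random rival $\rho(b)\in A_s$.

The instance $I_0$ is given by Table 1. It has $\eta=y$, and every member of $A$ is a best bandit. A bandit $b\notin A$ is unacceptable when $b_1=\rho(b)$.

For $b\in B_s$, the instance $I_b$ differs from $I_0$ in two ways: $\epsilon(\rho(b),b)=x$, and $\epsilon(b,a)=x'$ for all $a\in A_{3-s}$. Here $\eta=x$ and we take $b_1=b$. Every member of $A_{3-s}$ is then unacceptable.

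Let $P_0$ and $P_b$ be the corresponding laws, including the random rivals. A transcript includes the algorithm's own randomness.

**Lemma 5.** *Consider an algorithm that makes a bounded number of comparisons, of which at most $L\le10^{-8}K/\Gamma^2$ involve $A$. Let $E$ be an event determined by its transcript, with $P_0(E)\ge1/4$. Then for each $s\in\{1,2\}$, some $b\in B_s$ has $P_b(E)\ge1/16$.*

*Proof.* Let $n_b$ count the comparisons between $b$ and $A$. Since $\sum_{b\in B_s}n_b\le L$, some $b\in B_s$ has $\mathbf E_0[n_b]\le8L/K$. Put $q=64L/K$ and $F=E\cap\{n_b\le q\}$. Markov's inequality gives $P_0(F)\ge1/8$.

Modify the algorithm so that it aborts just before any comparison that would make $n_b>q$. The event $F$ is determined by the modified transcript, and its probabilities do not change. We bound the divergence between the two joint laws of the rivals and this transcript.

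For Bernoulli parameters $\theta$ and $\theta'\in[0.005,0.995]$,

$$\mathrm{kl}(\theta,\theta')\le\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\le202(\theta-\theta')^2.$$

By (5), a comparison of $b$ with $A_{3-s}$ contributes at most $808\Gamma^2$, and a comparison of $b$ with $\rho(b)$ contributes at most $808m\Gamma^2$. No other comparison contributes.

The instance $I_b$ does not depend on $\rho(b)$, so under $P_b$ the transcript is independent of $\rho(b)$. In expectation, a fraction $1/r\le8/m$ of the comparisons between $b$ and $A_s$ therefore involve $\rho(b)$. The chain rule gives

$$\mathrm{KL}(P_b\,\|\,P_0)\le6464\,\Gamma^2q\le6464\cdot64\cdot10^{-8}<1/128.$$

By Pinsker's inequality, $P_b(F)\ge P_0(F)-1/16\ge1/16$. □

*Proof of Theorem 2.* Here $m\ge4$. Consider a $(\varphi,\delta)$-PAC algorithm with budget at most $10^{-8}K/\Gamma^2$. Apply its guarantee on $I_0$ to each of the $2r$ choices of $b_1$. This gives $P_0(\hat b\notin A)\le2r\delta\le1/2$. Hence $P_0(\hat b\in A_{3-s})\ge1/4$ for some $s$.

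By Lemma 5, some $b\in B_s$ has $P_b(\hat b\in A_{3-s})\ge1/16>\delta$. For some assignment of rivals, this contradicts the guarantee on $I_b$. The matching upper bound is Theorem 1. □

*Proof of Corollary 1.* If $\bar\eta<\varphi(0)$, the first term of (1) and Observation 1 give $\varphi(0)-\bar\eta\le\Gamma_m\le g$. Otherwise, the pair $(x,y)=(0,\bar\eta)$ and Observation 1 give $g/\sqrt m\le\Gamma_m\le1/(2\sqrt m)$. Apply Theorem 2. □

*Proof of Corollary 2.* Since $\alpha\ge1$, replacing $(x,y)$ by $(0,y-x)$ increases neither term of (1). For $x=0$ the terms are $\varepsilon-y$ and $(\alpha y+\varepsilon)/\sqrt m$. They meet at $y=\varepsilon(\sqrt m-1)/(\sqrt m+\alpha)$, which lies in $[0,\bar\eta]$. Thus

$$\Gamma_m=\frac{\varepsilon(\alpha+1)}{\sqrt m+\alpha},$$

and Theorem 2 applies. □

### A.3. Online Setting

*Proof of Theorem 3.* Put $H(m)=K/\Gamma_m^2$, and let $\Psi$ be the maximum in the statement. By Observation 1, $H$ is continuous and nondecreasing.

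For the upper bound, exploring with failure probability $\delta$ and then exploiting gives

$$\mathbf E[V_T]\le\tilde O\big(H(\min\{K,1/\delta\})\big)+\delta T.$$

There are three cases.

(a) If $T\le H(1)$, then $\Psi=T$ and the bound is trivial.

(b) If $H(K)\le T/K$, then $\Psi=H(K)$ and $T\ge K$. Take $\delta=1/T$.

(c) Otherwise, some $m\in(1,K)$ has $H(m)=T/m=\Psi$. Take $\delta=1/m$.

For the lower bound, it suffices to treat $m\in[4,K]$, since raising a smaller $m$ to 4 loses at most a factor 4. Use the instances of Section A.2, and put $L=\lfloor\min\{10^{-8}H(m),T/2\}\rfloor$.

Suppose first that, with $P_0$-probability at least $1/2$, at most $L$ comparisons involve $A$. Then in expectation at least $T/4$ comparisons involve a bandit outside $A$. Each of them counts toward $V_T$ for at least one of the $2r$ choices of $b_1$. So some choice has $\mathbf E_0[V_T]\ge T/(8r)\ge T/(2m)$.

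Otherwise, stop the algorithm when it selects its $(L+1)$-th comparison involving $A$, before it sees the outcome. Let $E_s$ be the event that this happens and that at least half of these $L+1$ comparisons involve $A_{3-s}$. Then $P_0(E_s)\ge1/4$ for some $s$. By Lemma 5, some $b\in B_s$ has $P_b(E_s)\ge1/16$. For the original algorithm this gives $\mathbf E_b[V_T]\ge(L+1)/32$.

In both cases $V_T^*=\Omega(\min\{T/m,H(m)\})$. □

*Proof of Corollary 3.* By the proof of Corollary 1, $H(m)=\Theta(K)$ in the first case and $H(m)=\Theta(Km)$ in the second. Substitute in Theorem 3. □

### A.4. Restricted Instances

*Proof of Theorem 4.* We use the cancellation construction of McGarvey (1953), in the block form of Erdős & Moser (1964). Let $X_1,Y_1,\dots,X_n,Y_n$ be disjoint sets, let $R$ hold the other bandits, and order each set internally. Writing a bar for reversal, consider the rankings

$$X_1Y_1\cdots X_nY_nR\qquad\text{and}\qquad\bar R\,\bar X_n\bar Y_n\cdots\bar X_1\bar Y_1.$$

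Both place $X_i$ above $Y_i$, and they disagree on every other pair. Giving each of them probability $w$ adds $w$ to the margins from $X_i$ to $Y_i$, and adds nothing elsewhere.

The instance $I_b$, for $b\in B_s$, is a sum of four such layers:

- the pairs $(A_1,B_1)$ and $(A_2,B_2)$, with weight $x$;
- the pairs $(B_1,A_2)$ and $(B_2,A_1)$, with weight $y$;
- the pairs $(\{a\},\rho^{-1}(a)\setminus\{b\})$ for $a\in A$, with weight $y'-x$;
- the pair $(\{b\},A_{3-s})$, with weight $x'-y$.

For $I_0$, omit the last layer and do not exclude $b$ from the third. Choose $\xi$ so that $y'\le1/4$. The eight rankings then have total probability $2(x'+y')\le1$. Divide the remainder equally between any ranking and its reverse. □

*Proof of Theorem 5.* **Upper bound.** If $\delta\ge K^{-1/2}$, use Theorem 1 and Observation 1. Otherwise put $n=\lceil\log_2(3/\delta)\rceil$, and run Level-Search$(\varphi,\sqrt K,\delta/(3n))$ independently $n$ times. After each execution, determine $Z$ by completing the coarse tests against $\hat b$. By Lemma 1, all this costs $\tilde O(K^{3/2})$ comparisons.

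Lemma 4(i) gives $\mathbf E[|Z|\mathbf 1_G]\le\sqrt K/2$, so $P(G\text{ and }|Z|>\sqrt K)\le1/2$. Hence, except with probability at most $\delta/6+\delta/3$, every execution is mistake-free and at least one has $|Z|\le\sqrt K$. Take such an execution, or return any bandit if there is none.

Estimate every margin involving a member of $Z$ to within $\sigma/3$, with total error probability $\delta/3$. This costs $\tilde O(K^{3/2}/\sigma^2)$. If some member of $Z$ has estimated worst loss at most $\bar\eta+\sigma/2$, then it is $b_1$, and we return it. Otherwise $b_1\notin Z$, and we return $\hat b$, which is acceptable by Lemma 4(ii).

**Lower bound.** Put $m=\min\{\sqrt K,1/\delta\}$, $r=\lceil m/8\rceil$ and $k=\lfloor K/(4r)\rfloor$. Then $r\le\min\{m,K/4\}$, so $k\ge K/(8r)\ge m/8$. Let each $A_s$ consist of $r$ blocks of $k$ bandits. Split the rest evenly into $B_1$ and $B_2$, each of size at least $K/8$.

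Start from Table 1 with $x=0$, $y=\bar\eta$ and no rivals. Add **heavy** losses of margin $0.495$ by independent uniform choices:

- each member of $B_s$ loses heavily to one whole block of $A_s$;
- each member of $A_{3-s}$ loses heavily to one member of $B_s$.

Call this instance $I_0'$, with law $P_0'$. For any bandit $z$, let $I_z'$ reset the heavy losses of $z$ to their starting values. Then $I_z'$ is $\sigma$-clear with $b_1=z$.

Run an algorithm with budget $N$ on $I_0'$. Call $z$ **exposed** if it is compared with a bandit to which it loses heavily. The runs on $I_0'$ and $I_z'$ can be coupled to agree unless $z$ is exposed. So the failure probability on $I_z'$ is at least the $P_0'$-probability of an output that is unacceptable for $I_z'$, minus $P_0'(z\text{ exposed})$.

Consider a set of bandits that each chose among at least $w$ options. We claim that at most $4N/w$ of them are exposed in expectation. Condition on the exact margins of all pairs compared so far. Each comparison probes at most one option of one bandit. If that bandit is unexposed and fewer than half of its options have been probed, the comparison exposes it with probability at most $2/w$. At most $2N/w$ bandits ever have half of their options probed. This proves the claim. It applies with $w=r$ to $B_s$, and with $w=K/8$ to $A$.

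For $z\in B_s$, all of $A_{3-s}$ is unacceptable on $I_z'$, because $\bar\eta>\varphi(0)$. Averaging over $z\in B_s$ gives

$$P_0'(\hat b\in A_{3-s})\le\delta+\frac{32N}{rK}.$$

Each output outside $A$ is unacceptable on $I_z'$ for $k$ of the $2rk$ choices $z\in A$. Summing over $z\in A$ gives

$$k\,P_0'(\hat b\notin A)\le2rk\delta+\frac{32N}K.$$

Combining these bounds, and using $r\le m/8+1$ and $r,k\ge m/8$,

$$1\le2\delta+2r\delta+\frac{64N}{rK}+\frac{32N}{kK}\le0.45+\frac{768N}{mK}.$$

Thus $N\ge mK/1400$. □

*Proof of Theorem 6.* The function $\varphi-g/2$ is a profile with slack $g/2$. Run the algorithm of Theorem 1 for this profile with failure probability $1/4$, independently $n=\lceil8\log(2/\delta)\rceil$ times. By Observation 1, this costs $\tilde O(K/g^2)$. Call an entry $b$ of the resulting list good if $\epsilon(b_1,b)\le\varphi(\eta)-g/2$. By Hoeffding's inequality, more than half of the entries are good, except with probability $\delta/2$.

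Estimate all margins between entries to within $g/2$, with total error probability $\delta/2$. This costs $\tilde O(1/g^2)$. Some entry $\hat b$ has a nonnegative estimated margin against at least $(n+1)/2$ entries, counting itself. Return it. One of those entries, say $b$, is good, and $\epsilon(b,\hat b)\le g/2$. By (4),

$$\epsilon(b_1,\hat b)\le\big(\varphi(\eta)-g/2\big)+g/2=\varphi(\eta).$$

□
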